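# Distributed Nash equilibrium seeking: Fewer than $N^2\kappa$ bits on graphs of small diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many bits $N$ players with scalar actions must exchange to find a Nash equilibrium (NE). The pseudo-gradient is assumed to be Lipschitz and strongly monotone on $\mathbb R^N$, with condition number $\kappa$. Refreshing every player's estimate of all actions in every iteration of an optimal first-order method costs about $N^2\kappa$ bits. We give a randomized algorithm that uses $\tilde O\big(N^2(D\kappa)^{3/5}+N^2D+ND\kappa\big)$ bits, where $D$ is the mean distance to a designated leader. It uses shared random numbers and polynomially many local gradient evaluations. It needs no sparsity, aggregative structure or Lipschitz Jacobian. For potential games the first term improves to $N^2D^{5/7}\kappa^{3/7}$. We also show that $\Omega(N^2)$ bits are necessary.

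**Keywords:** Noncooperative games; Distributed algorithms; Communication complexity

## 1. Introduction

In a network game, a player's cost depends on actions that the player cannot observe. Koshal, Nedić, and Shanbhag (2012) handled this in aggregative games by gossiping one aggregate. For general costs, Salehisadaghiani and Pavel (2016) let each player gossip an estimate of all $N$ actions, and this has become the standard design.

Its price is communication. One refresh of all estimate vectors moves about $N^2$ numbers, and first-order methods need about $\kappa$ iterations in the worst case (Azizian et al., 2020). The extragradient method with rounded broadcasts therefore uses $\tilde O(N^2\kappa)$ bits. Salehisadaghiani and Pavel closed by proposing to avoid unnecessary exchanges when costs depend on few actions.

Our goal is to show that most of this exchange is unnecessary on graphs of small diameter, even when every cost depends nonlinearly on every action.

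*Literature review.* Exact convergence with constant step sizes was developed by Gadjov and Pavel (2019), Tatarenko, Shi, and Nedić (2021), and Bianchi, Belgioioso, and Grammatico (2022), among others. Compressed methods for games and variational inequalities shorten individual messages (Balani, Yoon, & Loizou, 2026; Beznosikov et al., 2022; Ren et al., 2026). Shorter messages may require more iterations, however. For optimization, He, Huang, and Yuan (2023) proved that unbiased compression alone does not reduce the total.

Two other approaches exist. A cutting-plane method, in the style of Tsitsiklis and Luo (1987), uses $\tilde O(N^3)$ bits, which helps when $\kappa\gg N$. Newton-type methods exchange Jacobians, but their analysis assumes that the Jacobian is Lipschitz (Obzherin et al., 2026; Safaryan et al., 2022). Optimal methods of this type were found recently (Jiang & Yoon, 2026; H. Zhang et al., 2026; X. Zhang et al., 2026). One can apply them after Gaussian smoothing, but the Lipschitz constant of the smoothed Jacobian grows as $\sqrt N$. This leads to about $N^{1/5}\kappa^{3/5}$ Jacobian exchanges, which is no gain for $\kappa\le\sqrt N$. In that range we know of no earlier bound that improves $N^2\kappa$ by a power of $\kappa$.

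*Contributions.* We obtain such a bound. The players have scalar actions and shared random numbers, one of them acts as a leader, and the assumptions on the pseudo-gradient hold on all of $\mathbb R^N$. When the mean distance $D$ to the leader is polylogarithmic, as on complete graphs and expanders, the bit counts are as follows, up to logarithms.

| Lipschitz game | Rounded first-order method | This paper |
|---|---|---|
| Strongly monotone | $N^2\kappa$ | $N^2\kappa^{3/5}+N\kappa$ |
| Strongly monotone, potential | $N^2\kappa^{1/2}$ | $N^2\kappa^{3/7}+N\kappa$ |
| Monotone, relative regret $\varepsilon$ | $N^2/\varepsilon$ | $N^2\varepsilon^{-3/5}+N/\varepsilon$ |

In the first row, the algorithm still performs $\tilde O(\kappa)$ exchanges between the leader and the players. On average, each player receives only $\tilde O(1+N\kappa^{-2/5})$ bits from the leader per exchange. The power of $N$ is optimal for fixed $\kappa$. We do not prove that the powers of $\kappa$ are optimal.

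The starting point is that a scalar player's row of the Jacobian is no longer than an estimate vector. The players can therefore work with a coarse, noisy estimate, while the leader corrects their answers with an occasionally refreshed Jacobian. Two new facts make this succeed. After smoothing, the correction is accurate along *random* estimation errors, with no factor $\sqrt N$ and uniformly over adaptive queries (Lemma 2). Also, an iteration with dyadic lags follows a short path even when its inputs contain arbitrary bounded errors (Lemma 3).

Several ingredients are borrowed. Smoothing and acceleration of local solvers come from Duchi, Bartlett, and Wainwright (2012), Bubeck et al. (2019), and Carmon et al. (2020). The outer loop uses the linear prediction of proximal iterates of H. Zhang et al. (2026) and, for potential games, the method of Güler (1992). Signs of Gaussian projections are standard in one-bit sensing (Plan & Vershynin, 2013). The chaining in Lemma 2 follows the pattern of Krahmer, Mendelson, and Rauhut (2014). Lemma 3 is in the spirit of the recursive bounds of Cominetti, Soto, and Vaisman (2014).

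Section 2 states the problem and Section 3 gives the communication routine. Section 4 treats strongly monotone games. Section 5 contains the other two classes and the lower bound, and Section 6 concludes.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The projection onto $\Omega$ is $T_\Omega$ and the normal cone is $\mathcal N_\Omega$. The letter $g$ denotes a standard Gaussian vector in $\mathbb R^N$, and $C$ denotes absolute constants. The notation $\tilde O$ hides absolute constants and fixed powers of $\log(N\kappa/\varepsilon)$.

## 2. Problem statement

Player $i\in\{1,\dots,N\}$, with $N\ge2$, chooses $x_i\in\Omega_i$ to minimize a private cost $J_i:\mathbb R^N\to\mathbb R$. Let $\Omega=\prod_i\Omega_i$ and $F_i=\nabla_{x_i}J_i$, and let $F=(F_i)_i$ be the pseudo-gradient. Players communicate over a graph $G_C$.

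**Assumption 1.** The graph $G_C$ is undirected and connected. Player 1 is the leader, and a shortest-path tree rooted at the leader is given. We set $D=\lceil N^{-1}\sum_i\operatorname{dist}(i,1)\rceil$.

**Assumption 2.** Each $\Omega_i$ is a non-empty compact interval, and $F$ is $L$-Lipschitz on $\mathbb R^N$. A number $R$ satisfies $\operatorname{diam}\Omega\le R$ and $\|F(x)\|\le LR$ on $\Omega$.

**Assumption 3.** For some $\mu>0$ and all $x,y\in\mathbb R^N$, we have $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$. We set $\kappa=L/\mu$ and enlarge $L$ if necessary so that $\kappa\ge2$.

**Assumption 4.** The players know $N,D,\Omega,L,\mu,R$ and share a sequence of independent standard Gaussian vectors. Player $i$ can evaluate $F_i$, draw private random numbers and compute with real numbers.

The game has a unique NE $x^*$, characterized by $0\in F(x^*)+\mathcal N_\Omega(x^*)$ (Facchinei & Pang, 2003). Assumptions 2–3 are imposed on $\mathbb R^N$ because the players evaluate $F_i$ outside $\Omega$.

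Messages are self-delimiting bit strings that include their addresses. They wait in a queue until the two players make contact. The order of contacts is arbitrary, provided that it is independent of the costs and activates every edge infinitely often. This includes random gossip. Timing carries no information: given the random numbers, a player's messages and final action are functions of its cost and of the messages it has received.

**Definition 1.** Let $0<\varepsilon\le1/2$. An algorithm *finds an $\varepsilon$-solution with $B$ bits* if the following holds with probability at least $1-\varepsilon$. At most $B$ bits cross the links in total, and the final actions $\hat x\in\Omega$ satisfy $\|\hat x-x^*\|\le\varepsilon R$.

Along the tree, broadcasting one bit costs at most $N$ bits. Collecting one bit from every player costs $\tilde O(ND)$ bits. An *exchange* is one broadcast followed by one collection.

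After translating and rescaling, we assume in Sections 3–4 that $0\in\Omega$, $L=R=1$ and $\mu=1/\kappa$.

We use standard facts about resolvents (Bauschke & Combettes, 2017). Let $A$ be maximal monotone and $m$-strongly monotone, with zero $\bar x$, and let $P=(I+A/b)^{-1}$ with $b>0$. Then $P$ is $b/(b+m)$-Lipschitz, and

$$\|Pu-Pv\|^2+\|(u-Pu)-(v-Pv)\|^2\le\|u-v\|^2. \tag{1}$$

Moreover, for every $u$ and every $w\in A(u)$,

$$\|Pu-u\|\le\|u-\bar x\|,\qquad \|Pu-u\|\le\|w\|/b,\qquad \|u-\bar x\|\le\|w\|/m. \tag{2}$$

The first inequality in (2) also holds when $A(u)$ is empty.

## 3. Gossip with a common estimate vector

Fix a smoothing radius $r\in(0,1]$ and define

$$\sigma=r/\sqrt N,\qquad H(x)=\mathbb E\,F(x+\sigma g).$$

The map $H$ is smooth, $1$-Lipschitz and $\mu$-strongly monotone. Player $i$ can estimate $H_i$ and its gradient without communicating, by sampling

$$F_i(x+\sigma g)\qquad\text{and}\qquad \frac{F_i(x+\sigma g)-F_i(x)}{\sigma}\,g. \tag{3}$$

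The following routine lets the leader evaluate $H$ approximately at a sequence of query points in $\Omega$. The leader holds a private point $x$, initially the first query, and all players hold a common estimate vector $y$. The routine has one parameter $\zeta\in(0,1]$, and we set $\delta'=D\zeta^2/r$.

**1–Synchronization Step.** This step is executed at the start and again after every $N$ sign bits of Step 2. The leader broadcasts a rounding of $x$ with error at most $\min\{\delta',\zeta\}$, and all players set $y$ to this vector.

At the first synchronization and at every $D$th one thereafter, they also set $x_c=y$. Player $i$ then sends an estimate of $\nabla H_i(x_c)$ to the leader, with error at most $\delta'/(\zeta N)$ in each entry. The leader stacks these rows into a matrix $\hat A$.

**2–Gossiping Step.** To move $x$ to the next query point $x'$, the leader divides $x'-x$ into $\lceil N\|x'-x\|/\zeta\rceil$ equal pieces. For each piece $v$, it takes the next shared vector $g$ and draws an independent sign $\chi\in\{\pm1\}$ with mean $N\|v\|/\zeta$. It broadcasts the single bit $\xi=\chi\operatorname{sign}\langle g,v\rangle$, and the updates are

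$$x\leftarrow x+v,\qquad y\leftarrow y+\sqrt{\frac\pi2}\,\frac{\zeta}{N}\,\xi g. \tag{4}$$

**3–Local Step.** When $x$ has reached the query point, player $i$ sends an estimate $\hat h_i$ of $H_i(y)$ with error at most $\delta'/\sqrt N$. The leader's answer to the query is

$$\hat H(x)=\hat h+\hat A\,(x-y). \tag{5}$$

Step 2 needs no reply from the players, so each query takes one exchange.

## 4. Convergence for strongly monotone games

We first bound the error and the cost of the routine. Its cost grows with the length of the leader's path, so we then construct a solver whose path is short.

### 4.1. Accuracy of the estimates

**Lemma 1.** *The zero $x^\sigma$ of $H+\mathcal N_\Omega$ satisfies $\|x^\sigma-x^*\|\le r\sqrt\kappa$.*

**Proof.** Put $w=\sigma g$. Apply Assumption 3 to $x^\sigma+w$ and $x^*$, and take expectations. Since $\mathbb Ew=0$,

$$\mu\|x^\sigma-x^*\|^2\le\langle H(x^\sigma)-F(x^*),x^\sigma-x^*\rangle+\mathbb E\langle F(x^\sigma+w)-F(x^\sigma),w\rangle.$$

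The first term is non-positive by the two variational inequalities. The second is at most $\mathbb E\|w\|^2=r^2$. ∎

Call a random vector $z$ *$\nu$-subgaussian* if $\mathbb Ee^{\langle a,z\rangle}\le e^{\nu^2\|a\|^2/2}$ for all $a\in\mathbb R^N$.

**Lemma 2.** *Fix $x_c\in\mathbb R^N$, $d>0$ and $\tau\ge\log(2N)$. Let $z$ be $\nu$-subgaussian. With probability at least $1-C\log(2N)e^{-\tau}$, we have $\|z\|\le\nu(\sqrt N+\sqrt{2\tau})$ and*

$$\sup_{\|v\|\le d}\big\|\big(\nabla H(x_c+v)-\nabla H(x_c)\big)z\big\|\le C\tau^{3/2}\,\frac{\nu d}{\sigma}. \tag{6}$$

**Proof.** See Appendix A.

A bound through the operator norm would have $\|z\|$, typically of order $\nu\sqrt N$, in place of $\nu$. The supremum in (6) is needed because the leader's queries depend on $z$ through earlier answers.

**Theorem 1.** *Let Assumptions 1–4 hold and let $\tau\ge\log(2N)$. Suppose that the leader makes $n$ adaptively chosen queries in $\Omega$. Except with probability $C(nN/\zeta)^{C}e^{-\tau}$, every answer satisfies*

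$$\|\hat H(x)-H(x)\|\le\Lambda\,\frac{D\zeta^2}{r},\qquad\Lambda=C_1\tau^2, \tag{7}$$

*where $C_1$ is an absolute constant. On that event, if the path through the query points has length $\ell$, the number of bits is*

$$O\big(N^2D+N^2\ell/\zeta+nND\big)\cdot\log(N\tau/\zeta). \tag{8}$$

*The number of evaluations of each $F_i$ is polynomial in $n$, $N$, $\tau$, $r/\zeta$ and $\ell/\zeta$.*

**Proof.** The first sample in (3) has variance at most $r^2$. Each entry of the second has variance at most $N+2$. Median-of-means estimation therefore attains each prescribed accuracy, with failure probability $e^{-\tau}$, from polynomially many samples in $N$, $r/\zeta$ and $\tau$. When all estimates succeed, $\|\hat h-H(y)\|\le\delta'$ and $\|\hat A-\nabla H(x_c)\|\le\delta'/\zeta$.

Between two synchronizations write $y-x=w+z$, where $w$ is the initial rounding error. By (4), $z$ is a sum of at most $N$ increments $X-v$, with $X=\sqrt{\pi/2}\,(\zeta/N)\xi g$. Given the past,

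$$\mathbb E[\operatorname{sign}\langle g,v\rangle\,g]=\sqrt{2/\pi}\;v/\|v\|,$$

so $\mathbb EX=v$. Symmetrization and the evenness of $\cosh$ give

$$\mathbb Ee^{\langle a,X-v\rangle}\le\mathbb E\cosh(2\langle a,X\rangle)=e^{\pi\zeta^2\|a\|^2/N^2}.$$

Condition on the history at the last synchronization, which fixes $x_c$. After any fixed number of sign bits, $z$ is then $\nu$-subgaussian with $\nu=\zeta\sqrt{2\pi/N}$. If the routine stops earlier, we add zero increments.

At most $DN$ sign bits have been sent since $x_c$ was chosen, so $\|x-x_c\|\le(D+1)\zeta$. Apply Lemma 2 with

$$d=(D+1)\zeta+\nu(\sqrt N+\sqrt{2\tau})\le CD\zeta\sqrt\tau.$$

The segment from $x$ to $x+z$ lies within distance $d$ of $x_c$. Integrating (6) along it gives

$$\|H(x+z)-H(x)-\nabla H(x_c)z\|\le C\tau^{3/2}\nu d/\sigma\le C\tau^2\delta'.$$

Replacing $z$ by $z+w$ adds at most $2\delta'$. The errors in $\hat h$ and $\hat A$ add at most $\delta'+(\delta'/\zeta)\|z+w\|\le C\sqrt\tau\,\delta'$. This proves (7). Since $\operatorname{diam}\Omega\le1$, there are at most $n(1+N/\zeta)$ sign bits, and a union bound gives the stated probability.

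More precisely, the number of sign bits is $k\le n+N\ell/\zeta$. There are at most $1+k/N$ synchronizations, each moving $O(N^2)$ numbers across links. There are at most $1+k/(DN)$ Jacobians, each moving $O(N^2D)$ numbers. Each query moves $O(ND)$ further numbers. Every number, with its address, needs $O(\log(N\tau/\zeta))$ bits. Adding the $O(Nk)$ bits of Step 2 gives (8). ∎

From now on, $\tau=C_0\log(N\kappa/\varepsilon)$ with $C_0$ sufficiently large. The algorithms below make a fixed number $\tilde O(\kappa)$ of queries and use only values $\zeta\ge(\varepsilon/N\kappa\tau)^{C}$. Hence Theorem 1 applies to all calls simultaneously with probability at least $1-\varepsilon$. We work on this event.

### 4.2. A solver with a short path

For an integer $m\ge1$ define

$$\beta=2^{-m},\qquad \gamma=e^{-\beta/(2m+4)},\qquad p_j=2^{-j-1}\ \ (0\le j<m),\qquad p_m=2^{-m}.$$

The weights $p_j$ sum to one.

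**Lemma 3.** *Let $S:\mathbb R^N\to\mathbb R^N$ be $(1-\beta)$-Lipschitz with fixed point $\bar x$, and let $\delta>0$. Suppose that $u_t=u_0$ for $t\le0$ and*

$$\|u_t-S\bar u_t\|\le\delta\quad(1\le t\le n),\qquad\text{where }\ \bar u_t=\sum_{j=0}^mp_ju_{t-2^j}. \tag{9}$$

*Put $\omega_t=\delta+\gamma^t\|u_0-Su_0\|$. Then, for $t\le n$,*

$$\|u_t-\bar x\|\le\frac{2\omega_t}{\beta},\qquad\|u_t-u_{t-1}\|\le13m\,\omega_t,\qquad\|u_t-Su_t\|\le21m^2\omega_t. \tag{10}$$

**Proof.** See Appendix B.

Thus errors of size $\delta$ can displace the iterates by order $\delta/\beta$, but they lengthen each step by only $O(m\delta)$.

For $b>0$ and $c\in\mathbb R^N$, let $P(b,c)$ be the zero of $H+b(\cdot-c)+\mathcal N_\Omega$.

**Lemma 4.** *Let $K\ge1$ be a power of two, and let $b\ge1/K$, $p\in\Omega$ and $\Delta=\|p-P(b,c)\|$. Suppose that $H$ can be evaluated with arbitrary errors of norm at most $\delta\le1/2$. Without knowing $\Delta$, the leader can compute a point of $\Omega$ within $24K\delta$ of $P(b,c)$. It makes $\tilde O(K)$ queries in $\Omega$, along a path of length $\tilde O(\Delta+K\delta)$. Here $\tilde O$ hides powers of $\log(2K/\delta)$.*

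**Proof.** For $s=0,\dots,\log_2K$ define

$$\lambda_s=2^{-s}-1/K,\qquad A_s=H+b(\cdot-c)+\lambda_s(\cdot-p)+\mathcal N_\Omega,\qquad S_s=(I+A_s/2)^{-1}.$$

The operator $A_s$ is $2^{-s}$-strongly monotone, so $S_s$ is $(1-2^{-s-2})$-Lipschitz. Its fixed point $\bar x_s$ satisfies $\|\bar x_s-p\|\le\Delta$ by (2). In the last stage $\lambda_s=0$ and $\bar x_s=P(b,c)$.

Stage $s$ runs (9) for $S_s$, with $m=s+2$ and tolerance $2\delta$. It starts from the last iterate of the previous stage, or from $p$ if $s=0$. It performs $n_s=\lceil(2m+4)2^m\log(1/\delta)\rceil$ steps, so that $\omega_{n_s}\le3\delta$.

To produce $u_t$, note that $S_s\bar u_t$ is the fixed point of the $\frac12$-contraction

$$x\mapsto T_\Omega\Big[\frac{2\bar u_t+bc+\lambda_sp-H(x)}{2+b+\lambda_s}\Big].$$

Iterate this map with $\hat H$ in place of $H$, starting from $u_{t-1}$. After $k$ iterations the error is at most $2^{-k}e_0+\delta$, where $e_0=\|u_{t-1}-S_s\bar u_t\|\le1$. Hence $k=\lceil\log_2(1/\delta)\rceil$ iterations attain the tolerance $2\delta$. Their path has length at most

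$$3e_0+2k\delta\le3\|u_t-u_{t-1}\|+\tilde O(\delta).$$

The total number of queries is $\tilde O(K)$. By (10), the final error is at most $2\cdot3\delta\cdot4K=24K\delta$.

It remains to bound the initial residual of each stage. For $s=0$, (2) gives $\|p-S_0p\|\le\Delta$. For $s\ge1$, let $u$ be the starting point and $x'=S_{s-1}u$. Applying (10) to the previous stage gives

$$\|u-x'\|=\tilde O(\delta),\qquad\|x'-\bar x_{s-1}\|\le\|u-\bar x_{s-1}\|\le12\cdot2^s\delta.$$

Since $\lambda_{s-1}-\lambda_s=2^{-s}$, we have $-2^{-s}(x'-p)\in A_s(x')+2(x'-u)$. The last inequality in (2) then yields

$$\|S_su-x'\|\le2^{-s-1}\|x'-p\|\le2^{-s-1}\Delta+6\delta.$$

Thus $\|u-S_su\|\le2^{-s}\Delta+\tilde O(\delta)$ in every stage. By (10), each of its $n_s=\tilde O(2^s)$ steps has length $\tilde O(2^{-s}\Delta+\delta)$. Summing over the stages proves the claim. ∎

**Corollary 1.** *Let $K,b,p,\Delta$ be as in Lemma 4, and let $0<a_*\le a\le1$. Suppose that $K$, $1/r$ and $1/a_*$ are at most $(\kappa/\varepsilon)^C$. The leader can compute a point of $\Omega$ within $a_*$ of $P(b,c)$, using $\tilde O(K)$ exchanges and*

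$$\tilde O\Big(N^2D+N^2(\Delta+a)\sqrt{\frac{KD}{ar}}+NDK\Big)\ \text{ bits.} \tag{11}$$

**Proof.** For $j=0,\dots,\lceil\log_2(a/a_*)\rceil$ put

$$a_j=2^{-j}a,\qquad\delta_j=\frac{a_j}{24K},\qquad\zeta_j=\sqrt{\frac{r\delta_j}{\Lambda D}}.$$

Run Lemma 4 with $\delta=\delta_j$, starting from $p$ if $j=0$ and from the previous output otherwise. Answer its queries by the routine of Section 3 with $\zeta=\zeta_j$, which is accurate enough by (7). Run $j$ ends within $a_j$ of $P(b,c)$. Its path has length $\tilde O(\Delta+a)$ if $j=0$ and $\tilde O(a_j)$ otherwise. Since $a_j/\zeta_j\le a/\zeta_0$, summing (8) gives (11). ∎

### 4.3. Convergence of the players' actions to the NE

**Theorem 2.** *Under Assumptions 1–4, there is an algorithm that finds an $\varepsilon$-solution with*

$$\tilde O\big(N^2(D\kappa)^{3/5}+N^2D+ND\kappa\big) \tag{12}$$

*bits and $\tilde O(\kappa)$ exchanges. Each player makes a number of gradient evaluations that is polynomial in $N$, $\kappa$ and $\log(1/\varepsilon)$.*

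**Proof.** The algorithm works in phases. A phase starts from $x^0\in\Omega$ with $\|x^0-x^*\|\le\rho$ and returns a point within $\rho/2$ of $x^*$. We begin with $x^0=0$ and $\rho=1$. After $O(\log(1/\varepsilon))$ phases, the leader broadcasts the rounded result, and each player projects its coordinate onto $\Omega_i$. It suffices to implement one phase within the bound (12).

Set

$$r=\frac{\rho}{4\sqrt\kappa},\qquad M=\lceil\kappa^{3/5}D^{-2/5}\rceil,\qquad a=\frac{\rho}{M^{3/2}},\qquad a_*=\frac{a}{4(M+2)}.$$

By Lemma 1, $\|x^\sigma-x^*\|\le\rho/4$. It is therefore enough to approximate $x^\sigma$ within $\rho/4$.

Let $\bar s=\lceil\log_2\kappa\rceil$. For $s=0,\dots,\bar s$ put

$$\lambda_s=2^{-s}-2^{-\bar s},\qquad B_s=H+\lambda_s(\cdot-x^0)+\mathcal N_\Omega.$$

The operator $B_s$ is $2^{-s}$-strongly monotone. Its zero $\bar x_s$ satisfies $\|\bar x_s-x^0\|\le5\rho/4$ by (2), and $\bar x_{\bar s}=x^\sigma$. We compute each $\bar x_s$ in turn within $a/4=(M+2)a_*$.

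*Stage $0$.* We have $\bar x_0=P(\lambda_0,x^0)$ with $\lambda_0\ge1/2$. Apply Corollary 1 with $K=2$, starting point $x^0$, scale $\rho$ in place of $a$, and accuracy $a_*$. The cost is $\tilde O(N^2D+N^2D^{1/2}\kappa^{1/4})$, which is within (12).

*Stage $s\ge1$.* Let $b_s=M2^{-s}$ and $Q=(I+B_s/b_s)^{-1}$. The map $Q$ is $M/(M+1)$-Lipschitz. Each value $Qu$ has the form $P(b,c)$ with $b\ge b_s\ge M/(2\kappa)$. Hence Corollary 1 applies with a power of two $K\le4\kappa/M$.

Let $u_{-1}=u_0$ be the output of stage $s-1$. For $0\le k<n=\lceil(M+1)\log(1/a_*)\rceil$, compute $u_{k+1}$ within $a_*$ of $Qu_k$. Use Corollary 1 with scale $a$ and starting point

$$\hat u_k=T_\Omega[2u_k-u_{k-1}].$$

By contraction, $\|u_n-\bar x_s\|\le a_*+(M+1)a_*=a/4$, as required.

To bound the cost, compare with the exact sequence $v_{-1}=v_0=\bar x_{s-1}$, $v_{k+1}=Qv_k$. By induction, $\|u_k-v_k\|\le(M+2)a_*=a/4$ for all $k$. Since $-2^{-s}(v_0-x^0)\in B_s(v_0)$, (2) gives $\|v_1-v_0\|\le5\rho/(4M)$. For $k\ge1$, (1) gives

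$$\|v_{k+1}-2v_k+v_{k-1}\|^2\le\|v_k-v_{k-1}\|^2-\|v_{k+1}-v_k\|^2.$$

Summing, and including the term $k=0$, we get

$$\sum_{k\ge0}\|v_{k+1}-2v_k+v_{k-1}\|^2\le2\|v_1-v_0\|^2\le4\rho^2/M^2.$$

The starting error $\Delta_k=\|\hat u_k-Qu_k\|$ is at most $\|v_{k+1}-2v_k+v_{k-1}\|+a$. By the Cauchy–Schwarz inequality,

$$\sum_{k<n}(\Delta_k+a)\le2\sqrt n\,\rho/M+2na=\tilde O(Ma).$$

The choice of $M$ ensures that $Ka/r\le16\kappa^{3/2}M^{-5/2}\le16D$. Summing (11) over the stage therefore gives

$$\tilde O\Big(N^2MD+N^2M\sqrt{KDa/r}+NDKM\Big)=\tilde O(N^2MD+ND\kappa).$$

Since $MD\le(D\kappa)^{3/5}+D$ and there are $O(\log\kappa)$ stages, (12) follows.

The number of exchanges is $\tilde O(KM)=\tilde O(\kappa)$. In every call, the ratios $r/\zeta$ and $\ell/\zeta$ are polynomial in $N$, $\kappa$ and $\tau$. Theorem 1 then bounds the number of evaluations. ∎

## 5. Other classes of games and a lower bound

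**Theorem 3.** *Let Assumptions 1–4 hold, and suppose that $F=\nabla\Phi$ on $\mathbb R^N$. Then an $\varepsilon$-solution can be found with*

$$\tilde O\big(N^2D^{5/7}\kappa^{3/7}+N^2D+ND\kappa\big)$$

*bits and a number of gradient evaluations polynomial in $N$, $\kappa$ and $\log(1/\varepsilon)$.*

**Proof.** We keep the normalization, the phases and the radius $r$ of Theorem 2. Now $H=\nabla f$, where $f(x)=\mathbb E\Phi(x+\sigma g)$ is $\mu$-strongly convex and is minimized over $\Omega$ at $x^\sigma$. Set

$$M=\lceil\kappa^{3/7}D^{-2/7}\rceil,\qquad b=\frac{\mu M^2}{900},\qquad a_*=\frac{\rho}{8M^2},\qquad\theta_k=\frac2{k+1}.$$

Start from $u_0=w_0=x_0=x^0$. For $k=1,\dots,M$ put

$$c_k=(1-\theta_k)u_{k-1}+\theta_kw_{k-1},\qquad x_k=P(b,c_k),\qquad w_k=w_{k-1}+\frac{u_k-c_k}{\theta_k}.$$

Here $u_k$ approximates $x_k$ within $a_*$. It is computed by Corollary 1 with $K=O(\kappa/M^2)$, starting point $T_\Omega[c_k]$ and scale $a_k=\rho k^{-3/2}$.

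Define $\tilde w_k=w_k+\frac k2(u_k-x_k)$. Then $c_k=(1-\theta_k)x_{k-1}+\theta_k\tilde w_{k-1}$, and

$$\big\|\tilde w_k-\tilde w_{k-1}-(x_k-c_k)/\theta_k\big\|\le2Ma_*. \tag{13}$$

The optimality of $x_k$ gives, for all $x\in\Omega$,

$$f(x_k)\le f(x)+\tfrac b2\big(\|c_k-x\|^2-\|x_k-x\|^2-\|c_k-x_k\|^2\big). \tag{14}$$

Let $W_0=\|x^0-x^\sigma\|$ and, for $k\ge1$,

$$W_k^2=\frac{2(f(x_k)-f(x^\sigma))}{b\theta_k^2}+\|\tilde w_k-x^\sigma\|^2+\sum_{j\le k}\frac{\|c_j-x_j\|^2}{\theta_j^2}.$$

Take $x=(1-\theta_k)x_{k-1}+\theta_kx^\sigma$ in (14). Use the convexity of $f$, together with $\theta_1=1$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$. This would give $W_k\le W_{k-1}$ if the vector in (13) were zero. The triangle inequality therefore gives $W_k\le W_{k-1}+2Ma_*$, and so $W_M\le3\rho/2$.

Strong convexity now yields $\|x_M-x^\sigma\|\le\rho/10$. Hence $\|u_M-x^*\|\le\rho/2$.

The starting errors satisfy $\Delta_k\le\|c_k-x_k\|$, so $\sum_kk^2\Delta_k^2\le9\rho^2$. By the Cauchy–Schwarz inequality,

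$$\sum_{k\le M}(\Delta_k+a_k)/\sqrt{a_k}=O(\rho^{1/2}M^{1/4}).$$

Summing (11) gives $\tilde O(N^2MD+N^2D^{1/2}\kappa^{3/4}M^{-3/4}+ND\kappa)$, and the choice of $M$ gives the stated bound. The evaluations are counted as in Theorem 2. ∎

**Corollary 2.** *Let Assumptions 1, 2 and 4 hold, and let $F$ be merely monotone on $\mathbb R^N$. With probability at least $1-\varepsilon$, the players can find $\hat x\in\Omega$ such that*

$$\sum_i\Big(J_i(\hat x)-\min_{x_i\in\Omega_i}J_i(x_i,\hat x_{-i})\Big)\le3\varepsilon LR^2,$$

*using $\tilde O\big(N^2(D/\varepsilon)^{3/5}+N^2D+ND/\varepsilon\big)$ bits. Here $\tilde O$ hides powers of $\log(N/\varepsilon)$.*

**Proof.** Translate so that $0\in\Omega$. Apply Theorem 2 to $F(x)+\varepsilon Lx$, whose condition number is $1+1/\varepsilon$. Its NE $x_\varepsilon$ satisfies $\langle F(x_\varepsilon),x_\varepsilon-x\rangle\le\varepsilon LR^2$ for all $x\in\Omega$. Since $\|\hat x-x_\varepsilon\|\le\varepsilon R$, Assumption 2 gives $\langle F(\hat x),\hat x-x\rangle\le3\varepsilon LR^2$. Each $J_i$ is convex in $x_i$, so taking $x$ to be the vector of best responses proves the claim. ∎

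The next result shows that the factor $N^2$ cannot be removed.

**Proposition 1.** *There are constants $c_0,\varepsilon_0>0$ such that the following holds for all large even $N$ and every graph $G_C$. No algorithm finds an $\varepsilon_0$-solution with $c_0N^2$ bits for all games satisfying Assumptions 2–3 with $\Omega=[-1,1]^N$, $\mu=1/2$, $L=2$ and $R=2\sqrt N$. This holds even with shared randomness and full knowledge of one's own cost.*

**Proof.** Let $n=N/2$. Choose a code $\mathcal C\subset\{\pm1\}^n$ with minimum Hamming distance at least $n/4$ and $|\mathcal C|\ge e^{n/8}$. Draw $b\in\mathcal C$ and tables $t_1,\dots,t_n:\mathcal C\to\{\pm1\}$ independently and uniformly. Write $x=(x',x'')\in\mathbb R^n\times\mathbb R^n$ and set

$$F_i=x_i'-b_i,\qquad F_{n+i}=x_i''-\frac12\sum_{w\in\mathcal C}t_i(w)\Big(1-\frac{2\|x'-w\|}{\sqrt n}\Big)_+.$$

The summands have disjoint open supports, so the coupling from $x'$ to the last $n$ components is $1$-Lipschitz. Thus the assumptions hold. At the NE, $x'=b$ and $x_i''=t_i(b)/2$.

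Suppose that an algorithm exists. By averaging, fix its random numbers and the order of contacts. Put $B=\lfloor\frac12\log_2|\mathcal C|\rfloor=\Omega(N)$. In a successful run, at most $16\varepsilon_0^2N$ of the last $n$ players end with the wrong sign. At most $2c_0N^2/B$ of them send and receive more than $B$ bits in total. For small $c_0$ and $\varepsilon_0$, some player $n+i$ therefore has the correct sign and stays within $B$ bits with probability at least $3/4$. Fix the other tables so that this remains true.

The behavior of this player within $B$ bits is specified by its response and its sign for each received string of length at most $B$. There are $2^{O(B2^B)}=e^{o(|\mathcal C|)}$ such behaviors. Each one determines a guess of $t_i(w)$ for every $w\in\mathcal C$, by simulating the run with $b=w$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ no such guess agrees with $t_i$ on more than $0.6|\mathcal C|$ entries. This contradicts the probability $3/4$. ∎

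## 6. Conclusions

For scalar games that are Lipschitz and strongly monotone on $\mathbb R^N$, the estimate vectors need not be refreshed at the rate of the iteration. With a leader, shared randomness and polylogarithmic $D$, the bit complexity lies between $\Omega(N^2)$ and $\tilde O(N^2\kappa^{3/5}+N\kappa)$.

The saving is paid for by local computation and by a heavier load on the leader. The logarithmic factors have not been optimized, and we make no claim about practical running time. It remains to determine the optimal power of $\kappa$, and whether a saving is possible on graphs such as long paths.

## Appendix A

**Proof of Lemma 2.** We use two published inequalities.

- If $z$ is $\nu$-subgaussian and $X$ is a fixed matrix, then for $u>0$ (Hsu, Kakade, & Zhang, 2012),
$$\mathbb P\big(\|Xz\|>\nu(\|X\|_F+\sqrt{2u}\,\|X\|)\big)\le e^{-u}. \tag{15}$$
- The mean of $k$ independent centered $N\times N$ matrices of norm at most $2$ has norm at least $u$ with probability at most $2Ne^{-ku^2/32}$ (Tropp, 2012, Theorem 1.3, applied to the Hermitian dilation).

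Put $h=d/\sigma$ and $\mathcal A=\{\nabla H(x_c+v)-\nabla H(x_c):\|v\|\le d\}$. The Jacobian $\nabla F$ exists almost everywhere and has norm at most $1$, and $\nabla H(x)=\mathbb E\nabla F(x+\sigma g)$.

*Step 1: Frobenius norms.* For a unit vector $e$, put $W=\nabla F(x+\sigma g)e$. By the symmetry of second derivatives, the derivative of $\nabla H$ at $x$ in direction $e$ is $\sigma^{-1}\mathbb E[Wg^T]$. The coordinates of $g$ are orthonormal in $L^2$, so Bessel's inequality gives

$$\|\mathbb E[Wg^T]\|_F^2\le\mathbb E\|W\|^2\le1.$$

Hence $\|A\|\le\|A\|_F\le h$ for all $A\in\mathcal A$.

*Step 2: Covering numbers.* We claim that $\mathcal A$ contains an $\eta$-net in the operator norm whose cardinality $n(\eta)$ satisfies

$$\log n(\eta)\le\log4+Ch^2\log(2N)/\eta^2. \tag{16}$$

For $\eta>2$ one point suffices. For $\eta\le2$, let $k=\lceil128\log(4N)/\eta^2\rceil$. Let $\mathbb P_v$ be the law of $k$ independent copies $X_1,\dots,X_k$ of $x_c+v+\sigma g$, and define

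$$E_v=\Big\{\Big\|\frac1k\sum_{j}\nabla F(X_j)-\nabla H(x_c+v)\Big\|<\frac\eta2\Big\}.$$

The matrix inequality gives $\mathbb P_v(E_v)\ge1/2$. The second moment of $d\mathbb P_v/d\mathbb P_0$ under $\mathbb P_0$ is $e^{k\|v\|^2/\sigma^2}$. The Cauchy–Schwarz inequality therefore gives $\mathbb P_0(E_v)\ge\frac14e^{-kh^2}$.

If two elements of $\mathcal A$ are at least $\eta$ apart, their events $E_v$ are disjoint. So an $\eta$-separated subset has at most $4e^{kh^2}$ elements. A maximal one is a net, which proves (16).

*Step 3: Chaining.* Let $\eta_l=2^{-l}h$ for $0\le l\le\bar l=\lceil\log_2\sqrt N\rceil$. Let $\mathcal A_l$ be the corresponding nets, with $\mathcal A_0=\{0\}$. Link each element of $\mathcal A_l$ to a nearest element of $\mathcal A_{l-1}$.

The difference $X$ along a link satisfies $\|X\|\le2\eta_l$ and $\|X\|_F\le2h$. Apply (15) with $u=\tau+\log|\mathcal A_l|$ and use (16). Except with probability $e^{-\tau}$, all links at level $l$ satisfy

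$$\|Xz\|\le\nu\Big(2h+2\eta_l\sqrt{2\tau+2\log|\mathcal A_l|}\Big)\le C\nu h\sqrt\tau.$$

With $X=I$, (15) also gives $\|z\|\le\nu(\sqrt N+\sqrt{2\tau})$ except with probability $e^{-\tau}$.

Every $A\in\mathcal A$ is a sum of $\bar l$ link differences and a remainder of norm at most $h/\sqrt N$. Hence

$$\|Az\|\le C(\bar l+1)\nu h\sqrt\tau\le C\nu h\tau^{3/2},$$

except with probability $(\bar l+1)e^{-\tau}$. ∎

## Appendix B

**Proof of Lemma 3.** For all $t\le n$, including $t\le0$, we have $\|u_t-S\bar u_t\|\le\omega_t$. Also $\omega_{t-h}\le\gamma^{-h}\omega_t$ for $h\ge0$. Since $\sum_jp_j2^j=m/2+1$ and $e^x\le1+2x$ on $[0,1]$,

$$\sum_jp_j\gamma^{-2^j}\le1+\beta/2. \tag{17}$$

All suprema below are over $t\le n$. They are finite because $\delta>0$ and $u_t$ is constant for $t\le0$.

Let $U=\sup_t\|u_t-\bar x\|/\omega_t$. By (17),

$$U\le(1-\beta)(1+\beta/2)U+1\le(1-\beta/2)U+1.$$

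So $U\le2/\beta$, which is the first bound in (10).

Next let $U_i=\sup_t\|u_t-u_{t-2^i}\|/\omega_t$. The first bound gives $U_m\le(1+\gamma^{-2^m})U\le5\cdot2^m$.

For $i<m$ put $h=2^i$ and $q=2^{-i-2}\le\min\{p_i,p_{i+1}\}$. Consider

$$\bar u_t-\bar u_{t-h}=\sum_jp_j\big(u_{t-2^j}-u_{t-2^j-h}\big).$$

Take weight $q$ from each of the terms $j=i$ and $j=i+1$. These two parts telescope to $q(u_{t-h}-u_{t-3h})$. Using (17) for the remaining weights gives

$$\|\bar u_t-\bar u_{t-h}\|\le\Big[\big(1+\tfrac\beta2-2q\gamma^{-h}\big)U_i+q\gamma^{-h}U_{i+1}\Big]\omega_t.$$

On the other hand,

$$\|u_t-u_{t-h}\|\le(1-\beta)\|\bar u_t-\bar u_{t-h}\|+2\gamma^{-h}\omega_t.$$

Take the supremum and use $(1-\beta)(1+\beta/2)\le1$. This yields $(1-\beta)q(2U_i-U_{i+1})\le2$. Since $\beta\le1/2$,

$$2^{-i}U_i\le2^{-i-1}U_{i+1}+8.$$

It follows that $U_i\le(5+8m)2^i\le13m2^i$ for all $i\le m$. The case $i=0$ is the second bound in (10). Finally,

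$$\|u_t-Su_t\|\le\|u_t-S\bar u_t\|+\|\bar u_t-u_t\|\le\Big(1+\sum_jp_jU_j\Big)\omega_t\le21m^2\omega_t.\qquad∎$$

## References

Azizian, W., Scieur, D., Mitliagkas, I., Lacoste-Julien, S., & Gidel, G. (2020). Accelerating smooth games by manipulating spectral shapes. In *AISTATS*.

Balani, B., Yoon, T., & Loizou, N. (2026). Compressed per-player local methods for multiplayer federated learning: Exact convergence via increment sharing. arXiv:2611.08686.

Bauschke, H. H., & Combettes, P. L. (2017). *Convex analysis and monotone operator theory in Hilbert spaces* (2nd ed.). Springer.

Beznosikov, A., Richtárik, P., Diskin, M., Ryabinin, M., & Gasnikov, A. (2022). Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. In *NeurIPS*.

Bianchi, M., Belgioioso, G., & Grammatico, S. (2022). Fast generalized Nash equilibrium seeking under partial-decision information. *Automatica*, *136*.

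Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., & Sidford, A. (2019). Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*.

Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A., & Tian, K. (2020). Acceleration with a ball optimization oracle. In *NeurIPS*.

Cominetti, R., Soto, J. A., & Vaisman, J. (2014). On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel Journal of Mathematics*, *199*.

Duchi, J. C., Bartlett, P. L., & Wainwright, M. J. (2012). Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, *22*(2).

Facchinei, F., & Pang, J.-S. (2003). *Finite-dimensional variational inequalities and complementarity problems*. Springer.

Gadjov, D., & Pavel, L. (2019). A passivity-based approach to Nash equilibrium seeking over networks. *IEEE Transactions on Automatic Control*, *64*(3).

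Güler, O. (1992). New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, *2*(4).

He, Y., Huang, X., & Yuan, K. (2023). Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297.

Hsu, D., Kakade, S. M., & Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, *17*.

Jiang, R., & Yoon, T. (2026). Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212.

Koshal, J., Nedić, A., & Shanbhag, U. V. (2012). A gossip algorithm for aggregative games on graphs. In *IEEE 51st Conference on Decision and Control* (pp. 4840–4845).

Krahmer, F., Mendelson, S., & Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. *Communications on Pure and Applied Mathematics*, *67*(11).

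Obzherin, E. R., Mozhaev, R. M., Gasnikov, A. V., Takáč, M., Agafonov, A. D., & Kamzolov, D. I. (2026). Certified residual quasi-Newton methods for distributed variational inequalities. arXiv:2609.22481.

Plan, Y., & Vershynin, R. (2013). Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Transactions on Information Theory*, *59*(1).

Ren, Z., Jiang, C., Wang, L., Liu, Y., & Ding, K. (2026). Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels. arXiv:2608.12022.

Safaryan, M., Islamov, R., Qian, X., & Richtárik, P. (2022). FedNL: Making Newton-type methods applicable to federated learning. In *ICML*.

Salehisadaghiani, F., & Pavel, L. (2016). Distributed Nash equilibrium seeking: A gossip-based algorithm. *Automatica*, *72*, 209–216.

Tatarenko, T., Shi, W., & Nedić, A. (2021). Geometric convergence of gradient play algorithms for distributed Nash equilibrium seeking. *IEEE Transactions on Automatic Control*, *66*(11).

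Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, *12*(4).

Tsitsiklis, J. N., & Luo, Z.-Q. (1987). Communication complexity of convex optimization. *Journal of Complexity*, *3*(3).

Zhang, H., Wu, W., Zhang, C., Fang, C., Li, H., & Lin, Z. (2026). Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462.

Zhang, X., Chen, L., Pan, L., Liu, C., Yang, J., & Zhang, J. (2026). Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557.
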